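# Adversarially Robust Pairwise Learning with VC Neighborhoods: Learnability and a Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary pairwise learning on countable input spaces when an adversary may perturb both examples of a test pair. In pointwise learning, every learnable class is robustly learnable at a polynomial rate. We show that both parts of this statement fail for pairs, and we prove a positive theorem in its place. If the neighborhoods of the predictors form a VC class, then agnostic robust learning is possible for every choice of perturbation sets, even when the VC dimension on pairs is infinite. The proof rests on a partition theorem that preserves adversarial robustness, and it gives a tower-type sample bound. A polynomial bound is impossible. For an explicit planar class of neighborhood dimension at most five, with suitably constructed perturbation sets, every learner has worst-case excess risk at least $\exp(-C(\ln n)^{2/3})$. The same class has rate $\tilde O(n^{-1/2})$ without perturbations, and also in the robustly realizable case. Without the neighborhood condition, a learnable class can fail to be robustly learnable even in the realizable case.

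**Keywords:** Pairwise learning, Adversarial robustness, Algorithmic robustness, Regularity lemma

## 1. Introduction

Algorithmic robustness explains generalization through a finite partition of the sample space on which the learned model is nearly constant (Xu and Mannor, 2012; Kawaguchi et al., 2022). Bellet and Habrard (2015) brought this idea to metric learning. Wu et al. (2025) developed data-dependent bounds for general pairwise losses and proposed adversarial pairwise learning as the next step. The basic question there is whether a pairwise problem that can be learned can also be learned under attack.

For pointwise binary classification the answer is yes: every VC class is robustly learnable, for arbitrary perturbation sets (Montasser et al., 2019). That theorem covers a pairwise class if the class has finite VC dimension on the space of pairs. However, pairwise learning does not need this condition (Livni and Mansour, 2019; Coregliano and Malliaris, 2024). Metrics with nonparametric feature maps and clusterings with arbitrarily many clusters can violate it and still be learnable, because the two test examples are independent. An adversary destroys this independence, since it perturbs each example after seeing the other.

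In this paper, we prove three results on what survives.

- If the sets of points matched with a given point, taken over all points and predictors, form a VC class, then agnostic robust learning is possible. The reason is that each such predictor can be replaced, at almost no cost in robust accuracy, by one that is constant on the products of the cells of a bounded partition.
- Under this condition the realizable rate is polynomial, but the agnostic rate can be slower than every power of $n$. The obstruction comes from dense sets without three-term arithmetic progressions.
- Ordinary pairwise learnability alone does not imply robust learnability.

Both lower bounds hold for all learners, including improper ones, and use perturbation sets constructed for the purpose.

## 2. Related Work

### 2.1. Related work on robustness

Montasser et al. (2019) proved robust learnability of VC classes by sample compression, building on Moran and Yehudayoff (2016). Hanneke and Shaeiri (2026) recently obtained optimal pointwise rates. For pairwise classes, these results require finite VC dimension on pairs. Hopkins et al. (2022) gave general reductions from agnostic to realizable learning, including robust learning. Our results rule out such a reduction with polynomial overhead for robust pairwise learning.

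### 2.2. Related work on pairwise learning and partitions

Livni and Mansour (2019) and Coregliano and Malliaris (2024) showed that, without perturbations, it suffices to bound the VC dimension after fixing one argument. Relations of bounded VC dimension admit nearly homogeneous partitions (Alon et al., 2007; Lovász and Szegedy, 2010). The error of those partitions is small under a product measure, so an adversary can steer test pairs into the exceptional set. Our partition theorem removes this weakness.

We borrow the choice of a scale by pigeonhole from strong regularity arguments (Alon et al., 2000). Our entropy calculation is of the kind used by Studený (1989) for conditional independence. The superpolynomial lower bound chains together the induced matchings of Ruzsa and Szemerédi (1978), built from the sets of Behrend (1946).

## 3. Preliminaries

Let $\mathcal X$ be a countable input space. Countability avoids measurability questions, and no bound depends on $|\mathcal X|$. A perturbation map assigns to each $x$ a set $U(x)\subseteq\mathcal X$ containing $x$. Given a distribution $\mu$ on $\mathcal X$ and a label function $y:\mathcal X^2\to\{0,1\}$, the robust risk of $g:\mathcal X^2\to\{0,1\}$ is

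$$\mathcal L(g)=\mathbb P_{(x,x')\sim\mu^2}\big(\exists\, a\in U(x),\ b\in U(x'):\ g(a,b)\ne y(x,x')\big).$$

A learner $\mathcal A$ knows $U$ and a class $\mathcal H\subseteq\{0,1\}^{\mathcal X^2}$. It observes $\mathbf s=(x_1,\dots,x_n)\sim\mu^n$ and all labels $y(x_i,x_j)$. It may be randomized and may return any predictor $\mathcal A_{\mathbf s}$. Its excess risk is

$$\mathcal E_n(\mathcal A)=\mathbb E\,\mathcal L(\mathcal A_{\mathbf s})-\inf_{h\in\mathcal H}\mathcal L(h).$$

The problem is *realizable* if $\mathcal L(h)=0$ for some $h\in\mathcal H$. We write $C,C'$ for absolute constants.

**Definition 1 (Dimensions)** The *pair dimension* of $\mathcal H$ is its VC dimension as a class on $\mathcal X^2$. The *neighborhood dimension* is the VC dimension of

$$\mathcal N=\{h(x,\cdot),\ h(\cdot,x):\ h\in\mathcal H,\ x\in\mathcal X\}.$$

The *section dimension* is the supremum, over fixed $x$, of the VC dimensions of $\{h(x,\cdot):h\in\mathcal H\}$ and $\{h(\cdot,x):h\in\mathcal H\}$.

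The section dimension $d_0$ is at most each of the other two. If $U(x)=\{x\}$, it gives the known rate $O(\sqrt{d_0/n})$. Indeed, let $\mu_1,\mu_2$ be the empirical measures of two halves of the sample, and write

$$\mu_1\otimes\mu_2-\mu^2=(\mu_1-\mu)\otimes\mu_2+\mu\otimes(\mu_2-\mu).$$

The VC inequality applies to each term with one argument fixed.

**Example 1 (Concordance under an unknown calibration)** Let $\mathcal X=\mathbb Z^2$. For nondecreasing $f:\mathbb Z\to\mathbb Z$, define

$$h_f(a,b)=1\iff \mathbb I[f(a_1)\ge b_1]=\mathbb I[a_2\ge b_2].$$

Thus $h_f$ predicts whether two criteria order a pair in the same way. Call this class $\mathcal H_{\rm con}$. Each neighborhood is determined by one threshold on each coordinate, so there are at most $(k+1)^2$ patterns on $k$ points. Since $7^2<2^6$, the neighborhood dimension is at most $5$.

## 4. Adversarial Robustness and Generalization

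### 4.1. Agnostic learning

**Theorem 2 (Main result)**

*(a) For all $d\ge1$ and $\epsilon\in(0,1)$ there is $n_0(d,\epsilon)$ with the following property. For every class of neighborhood dimension at most $d$, every $U$ and every $n\ge n_0$, some learner satisfies $\mathcal E_n(\mathcal A)\le\epsilon$ for all $\mu$ and $y$. One can take $n_0$ to be a tower of exponentials of height $O(\epsilon^{-4})$ with $d$ at the top.*

*(b) For $\mathcal H_{\rm con}$ there are a perturbation map with finite sets $U(x)$ and a label function $y$ with the following property. For all sufficiently large $n$ and every learner, some $\mu$ satisfies*

$$\mathcal E_n(\mathcal A)\ge\exp\big(-C(\ln n)^{2/3}\big).$$

We compare this with the pointwise theory, applied to $\lfloor n/2\rfloor$ disjoint pairs.

**Proposition 3 (Montasser et al., 2019)** *If $\mathcal H$ has finite pair dimension $V\geq 1$, then for every $U$ and $n\ge2$ some learner satisfies $\mathcal E_n(\mathcal A)\le2^{O(V)}\sqrt{(\ln n)/n}$ for all $\mu$ and $y$.*

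**Remark 4 (Comparison)** Theorem 2(a) allows infinite pair dimension, where Proposition 3 gives no guarantee. Theorem 2(b) shows that the difference is intrinsic. The fixed class $\mathcal H_{\rm con}$ is robustly learnable, yet accuracy $\epsilon$ requires $\exp(\Omega(\ln^{3/2}(1/\epsilon)))$ examples. This holds even if the learner knows the entire label function.

The upper bound follows from a structural theorem. Let $\overline{\mathcal N}$ be the pointwise closure of $\mathcal N$, which has the same VC dimension. Let $\mathcal G_m$ consist of the predictors

$$g(a,b)=\Phi\big(\varphi_1(a),\dots,\varphi_m(a),\varphi_1(b),\dots,\varphi_m(b)\big),$$

where $\varphi_i\in\overline{\mathcal N}$ and $\Phi$ is any Boolean function. The $\varphi_i$ partition $\mathcal X$ into at most $2^m$ cells, and $g$ is constant on each product of two cells.

**Theorem 5 (Robust partition theorem)** *For all $d\ge1$ and $\epsilon\in(0,1)$ there is $m=m(d,\epsilon)$, of the tower type above, with the following property. If $\mathcal H$ has neighborhood dimension at most $d$, then for all $h\in\mathcal H$, $U$ and $\mu$ there is $g\in\mathcal G_m$ such that*

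$$\mu^2\big\{(x,x'):\ h\text{ is constant on }U(x)\times U(x')\text{, and }g\ne h\text{ somewhere on it}\big\}\le\epsilon .$$

*In particular, $\mathcal L(g)\le\mathcal L(h)+\epsilon$ for every label function.*

**Remark 6** Algorithmic robustness assumes a partition of this kind. Theorem 5 derives one, depending on the model, whose size is independent of the geometry and cardinality of the perturbation sets.

### 4.2. Realizable learning

The slow rate in Theorem 2(b) disappears in the realizable case.

**Theorem 7** *If $\mathcal H$ has neighborhood dimension at most $d$, with $d\ge1$, then for every $U$ and $n\ge4$ some learner satisfies $\mathcal E_n(\mathcal A)\le2^{O(d)}(\ln n)/\sqrt n$ on all realizable problems.*

The neighborhood dimension cannot be replaced by the section dimension, either here or in Theorem 2(a).

**Theorem 8** *There are a class of section dimension at most $1$ and a perturbation map such that, for every $n$ and every learner, some realizable problem has $\mathcal E_n(\mathcal A)\ge1/16$.*

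## 5. Applications to Metric Learning and Ranking

Theorems 2(a) and 7 apply to the following classes on $\mathbb Q^k$, for arbitrary perturbation sets. Each class has infinite pair dimension: already for $k=1$, it shatters the pairs $(2i,2i+1)$, $i=1,\dots,j$, for every $j$.

**Example 2 (Metrics with monotone feature maps)** Let $h(a,b)=\mathbb I[\max_i|f_i(a_i)-f_i(b_i)|\le1]$, where the $f_i$ are arbitrary nondecreasing functions. Neighborhoods are boxes, so $d\le2k$.

**Example 3 (Tree similarities)** Let $h(a,b)=1$ when $a$ and $b$ reach the same leaf of an axis-parallel decision tree, which may have any finite size. Again $d\le2k$.

**Example 4 (Calibrated comparisons)** Let $h(a,b)=\mathbb I[f(\langle u,a\rangle)\ge\langle v,b\rangle]$, where $f$ is nondecreasing and $u,v\in\mathbb R^k$. Neighborhoods are halfspaces, so $d\le k+1$.

## 6. Proof

We use two standard facts. The first is the net theorem of Haussler and Welzl (1987), applied to symmetric differences. The second combines uniform convergence with the bound of Assouad (1983) on the dual VC dimension, as in Moran and Yehudayoff (2016).

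**Proposition 9** *Let $\mathcal C$ be a binary class of VC dimension at most $V$, with $V\ge1$.*

*(i) For every distribution on the domain and $\theta\in(0,1)$, there are at most $\lceil CV/\theta^2\rceil$ points in its support such that any two members of $\mathcal C$ agreeing on these points differ with probability at most $\theta$.*

*(ii) For every finitely supported distribution $\Gamma$ on $\mathcal C$, there are $O(2^V)$ members whose majority vote equals $c$ at every point where $\Gamma$ gives the value $c$ probability at least $2/3$.*

We also need the pointwise theorem. We include its short proof in the form we use.

**Lemma 10 (Montasser et al., 2019)** *Let $\mathcal C$ be as above, on a countable domain, and let $L$ be the pointwise robust risk for any given perturbation map. There are $k=2^{O(V)}$ and a learner $\mathcal B$ such that, for all $\lambda\in(0,1]$,*

$$\mathbb E\,L(\mathcal B_{\mathbf s})\le(1+\lambda)\inf_{\varphi\in\mathcal C}L(\varphi)+\frac{4k\ln(n+1)}{\lambda n}.$$

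**Proof** Choose a member of $\mathcal C$ with the fewest robust mistakes on the sample, and keep the examples on which it is robustly correct. Fix a rule that assigns a robustly consistent member of $\mathcal C$ to each labeled sequence that has one.

By Proposition 9(i), for any distribution on perturbations of the kept examples, this rule has error at most $1/3$ when applied to some $O(V)$ kept examples. There are finitely many such outputs. The minimax theorem and Proposition 9(ii) therefore give a majority of them that is robustly correct on all kept examples. The learner returns this majority, or a constant if nothing was kept. Its output is determined by a sequence of at most $k$ examples.

Fix one of the at most $(n+1)^k$ index sequences. Suppose its predictor has risk $L$ and makes $M$ robust mistakes on the other $n'\ge n-k$ examples. Since $1-e^{-\lambda}\ge\lambda/(1+\lambda)$,

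$$\mathbb E\exp\Big(\frac{\lambda}{1+\lambda}\big(n'L-(1+\lambda)M\big)\Big)\le1 .$$

By Jensen's inequality, the expected maximum of $nL-(1+\lambda)M$ over all sequences is at most $k+2k\ln(n+1)/\lambda$. The output makes at most $n\inf_{\mathcal C}L$ training mistakes in expectation, which gives the claim. ■

### 6.1. Proof of Theorem 5

We begin with an entropy inequality. It splits a simultaneous change of two examples into two changes of one example.

For a quadruple $(s,t,\tilde s,\tilde t)$, call $(s,t)$, $(t,\tilde t)$, $(\tilde s,\tilde t)$ and $(s,\tilde s)$ its *sides*. Given a random quadruple, call a fixed quadruple *admissible* if each of its sides has positive probability under the corresponding marginal.

**Lemma 11** *Let $p$ be a positive probability vector on a finite set $S$, and write $p^2=p\otimes p$. Let $(s,t,\tilde s,\tilde t)$ be random in $S^4$, with the laws of $(s,t)$ and $(\tilde s,\tilde t)$ both at most $p^2/\rho$. If $D\subseteq S^2$ contains the pair $(s,\tilde t)$ of every admissible quadruple, then $p^2(D)\ge\rho^2$.*

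**Proof** Among all laws with the same four side marginals, take one of maximum entropy. It is supported on admissible quadruples.

Under this law, $t$ and $\tilde s$ are independent given $(s,\tilde t)$. Otherwise, making them conditionally independent would preserve all four sides and increase the entropy. Likewise, $s$ and $\tilde t$ are independent given $(\tilde s,t)$.

Let $H_4$ be the entropy of the quadruple and $H_3$ the sum of the entropies of its four triples. The two independence relations give the equality below, and submodularity gives the inequality:

$$H(s,\tilde t)+H(\tilde s,t)=H_3-2H_4\ge H(s,t)+H(\tilde s,\tilde t).$$

Write $\mathrm{KL}(\cdot)$ for the relative entropy of the law of a pair with respect to $p^2$. Each variable occurs once at each end of this display, so the cross-entropy terms cancel. Hence

$$\ln\frac1{p^2(D)}\le \mathrm{KL}(s,\tilde t)+\mathrm{KL}(\tilde s,t)\le \mathrm{KL}(s,t)+\mathrm{KL}(\tilde s,\tilde t)\le2\ln\frac1\rho.\qquad ■$$

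Next we treat an attack that is fixed in advance. Fix $h\in\mathcal H$ and a positive probability vector $p$ on a finite set $S\subseteq\mathcal X$. Assume that $U(s)$ is finite for $s\in S$. For $c\in\{0,1\}$, put

$$R_c=\{(s,t)\in S^2:\ h\equiv c\text{ on }U(s)\times U(t)\},\qquad R=R_0\cup R_1 .$$

An *attack* is a random outcome $(s,t,a,b)$ with $(s,t)\sim p^2$ and $(a,b)\in U(s)\times U(t)$.

**Lemma 12** *There is $m_0(d,\epsilon)$ such that, for every attack, some $g\in\mathcal G_{m_0}$ satisfies*

$$\mathbb P\big((s,t)\in R,\ g(a,b)\ne h(a,b)\big)\le\epsilon .$$

**Proof** Put $\delta=\epsilon^2/32$. Let $\alpha_s$ be the law of $a$ given $s$, and let $\beta_t$ be the law of $b$ given $t$. Let $\alpha,\beta$ be the unconditional laws. Define

$$\bar h(s,t)=\sum_{a,b}\alpha_s(a)\beta_t(b)h(a,b).$$

Then $\bar h=c$ on $R_c$.

For $\theta\in(0,1)$, Proposition 9(i) gives points $a_1,b_1,\dots,a_\ell,b_\ell$, where $\ell=\lceil Cd/\theta^2\rceil$, with the following property. If $x$ and $\tilde x$ agree on all the functions $h(\cdot,b_i)$ and $h(a_i,\cdot)$, then

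$$\|h(x,\cdot)-h(\tilde x,\cdot)\|_{L^1(\beta)}\le\theta,\qquad \|h(\cdot,x)-h(\cdot,\tilde x)\|_{L^1(\alpha)}\le\theta. \tag{6.1}$$

We call the resulting classes of $\mathcal X$ the *$\theta$-cells*. There are at most $4^\ell$ of them.

*Step 1: choosing a scale.* For every $\zeta\in(0,1)$, the set $S$ can be partitioned into at most $K(d,\zeta)$ *blocks* such that any $s,s'$ in one block satisfy

$$\|\bar h(s,\cdot)-\bar h(s',\cdot)\|_{L^1(p)}\le\zeta,\qquad \|\bar h(\cdot,s)-\bar h(\cdot,s')\|_{L^1(p)}\le\zeta. \tag{6.2}$$

To see this, take the $(\zeta/3)$-cells. Group the elements $s$ by the masses that $\alpha_s$ and $\beta_s$ give to these cells, rounded down to multiples of $4^{-\ell}\zeta/3$. By (6.1), replacing each $a$ by a representative of its cell changes $\bar h(s,\cdot)$ by at most $\zeta/3$ in $L^1(p)$. After this replacement, the functions of two elements of one block differ by at most $\zeta/3$. This proves the first inequality, and the second is symmetric. The number $K(d,\zeta)$ is doubly exponential in a polynomial of $d/\zeta$.

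Set $\eta_0=1/4$ and define

$$K_j=K(d,\delta^2\eta_j),\qquad \kappa_j=\frac{\delta}{K_j},\qquad \theta_j=\frac{\delta\kappa_j^2}{10},\qquad \eta_{j+1}=\min\{\delta\theta_j,\ \eta_j/2\}.$$

By pigeonhole, some $j<\lceil\delta^{-2}\rceil$ satisfies

$$p^2\{\eta_{j+1}<\min(\bar h,1-\bar h)\le\eta_j\}\le\delta^2. \tag{6.3}$$

Fix this $j$. Write $K,\kappa,\theta,\eta$ for $K_j,\kappa_j,\theta_j,\eta_{j+1}$. Use the blocks for $\zeta=\delta^2\eta_j$, and let $[s]$ be the block of $s$.

*Step 2: typical outcomes.* Define subsets of $S$ by

$$P_t=\{s:\bar h(s,t)\ge1-\eta\},\qquad Q_b=\big\{s:\alpha_s\{a:h(a,b)=0\}\le\kappa/5\big\}.$$

Define three families of blocks $I$ by

$$\begin{aligned}
G_t&=\{I:\ p(I)\ge\kappa,\ \ p(I\setminus P_t)\le\delta p(I)\},\\
\sigma(b)&=\{I:\ p(I\setminus Q_b)\le2\delta p(I)\},\\
\Sigma_t&=\{I:\ \beta_t\{b:I\in\sigma(b)\}\ge\kappa\}.
\end{aligned}$$

Finally, put $e(t,b)=\sum_{s'\in P_t}p(s')\,\alpha_{s'}\{a:h(a,b)=0\}$. Consider three conditions on an outcome:

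1. $e(t,b)\le\theta$.
2. $\sigma(b)\subseteq\Sigma_t$.
3. If $(s,t)\in R_1$, then $[s]\in G_t$.

Since $\mathbb E\,e(t,b)\le\eta\le\delta\theta$, Condition 1 fails with probability at most $\delta$. By a union bound over blocks, Condition 2 fails with probability at most $K\kappa=\delta$.

For Condition 3, draw $s'$ from $p$ conditioned on $[s]$. Then $(s',t)\sim p^2$. By (6.3), (6.2) and Markov's inequality,

$$\mathbb P\big((s,t)\in R_1,\ s'\notin P_t\big)\le\delta^2+\mathbb P\big(|\bar h(s,t)-\bar h(s',t)|>\eta_j\big)\le2\delta^2 .$$

If $p([s])\ge\kappa$ and $[s]\notin G_t$, the conditional probability that $s'\notin P_t$ exceeds $\delta$. Blocks of mass below $\kappa$ have total mass at most $\delta$. Thus Condition 3 fails with probability at most $3\delta$.

We also have the implication

$$e(t,b)\le\theta\ \text{ and }\ b,\tilde b\text{ share a }\theta\text{-cell}\quad\Longrightarrow\quad G_t\subseteq\sigma(\tilde b). \tag{6.4}$$

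Indeed, (6.1) gives $e(t,\tilde b)\le2\theta$. Hence $p(P_t\setminus Q_{\tilde b})\le10\theta/\kappa=\delta\kappa$, which is at most $\delta p(I)$ for every $I\in G_t$.

Now repeat this step for the relation $h'(b,a)=1-h(a,b)$ and the outcome $(t,s,b,a)$. This exchanges the two arguments and the two labels. It produces

$$Q'_a=\big\{t:\beta_t\{b:h(a,b)=1\}\le\kappa/5\big\},$$

families $G'_s,\sigma'(a),\Sigma'_s$, three mirrored conditions, and a mirrored form of (6.4). Call an outcome *typical* if all six conditions hold. Atypical outcomes have probability at most $10\delta$.

*Step 3: a small set of pairs.* We claim that

$$D=\{(s,t):\ [s]\in\Sigma_t,\ [t]\in\Sigma'_s\}\quad\text{satisfies}\quad p^2(D)\le8\delta. \tag{6.5}$$

Let $w(s,t)=\beta_t\{b:s\in Q_b\}$ and $w'(s,t)=\alpha_s\{a:t\in Q'_a\}$.

Fix $t$ and $I\in\Sigma_t$. Independently draw $s$ from $p$ conditioned on $I$, and $b$ from $\beta_t$ conditioned on $I\in\sigma(b)$. Then $\mathbb P(s\notin Q_b)\le2\delta$. By Markov's inequality, $w(s,t)\ge\kappa/2$ outside a $4\delta$ fraction of $I$. The mirrored statement holds for $w'$. Therefore $w,w'\ge\kappa/2$ on $D$, outside a set of measure at most $8\delta$.

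These two inequalities cannot hold together. The rectangle $\{a:t\in Q'_a\}\times\{b:s\in Q_b\}$ has $\alpha_s\otimes\beta_t$-mass $ww'$. Its zeros of $h$ have mass at most $\kappa w/5$, and its ones have mass at most $\kappa w'/5$. Dividing by $ww'$ would give

$$1\le\frac\kappa5\Big(\frac1w+\frac1{w'}\Big)\le\frac45 .$$

This proves (6.5).

*Step 4: the predictor.* For a product $B$ of two $\theta$-cells, let

$$\pi_c(B)=\mathbb P\big(\text{the outcome is typical},\ (s,t)\in R_c,\ (a,b)\in B\big).$$

On $B$, let $g$ take a value $c$ that maximizes $\pi_c(B)$. Then $g\in\mathcal G_{m_0}$, where $m_0$ is the maximum of $2\lceil Cd/\theta_j^2\rceil$ over $j<\lceil\delta^{-2}\rceil$. The error of $g$ is at most $10\delta+\rho$, where

$$\rho=\sum_B\min\{\pi_0(B),\pi_1(B)\}.$$

Suppose $\rho>0$. Draw $B$ with probability $\min\{\pi_0(B),\pi_1(B)\}/\rho$. Then draw outcomes $(s,t,a,b)$ and $(\tilde s,\tilde t,\tilde a,\tilde b)$ conditioned on the events defining $\pi_1(B)$ and $\pi_0(B)$, respectively. The laws of $(s,t)$ and $(\tilde s,\tilde t)$ are at most $p^2/\rho$.

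By typicality, (6.4) and its mirror, we have $G_t\subseteq\sigma(\tilde b)\subseteq\Sigma_{\tilde t}$ and $G'_{\tilde s}\subseteq\sigma'(a)\subseteq\Sigma'_s$. Thus, almost surely,

$$[s]\in G_t,\qquad G_t\subseteq\Sigma_{\tilde t},\qquad [\tilde t]\in G'_{\tilde s},\qquad G'_{\tilde s}\subseteq\Sigma'_s .$$

Each of these statements concerns a single side, so all four hold for every admissible quadruple. Together they imply $(s,\tilde t)\in D$. Lemma 11 and (6.5) give $\rho^2\le8\delta$. The error is therefore at most $10\delta+\sqrt{8\delta}\le\epsilon$. ■

**Proof** [Proof of Theorem 5] The class $\mathcal G_m$ has at most $2^{4^m}(2k+1)^{dm}$ patterns on $k$ pairs. Its VC dimension is therefore bounded in terms of $d$ and $m$. It is also compact under pointwise convergence.

First consider the finite setting of Lemma 12, and apply that lemma with $\epsilon/3$. Attacks are exactly the mixtures of maps $(s,t)\mapsto(a,b)\in U(s)\times U(t)$. The minimax theorem gives a finitely supported distribution $\Gamma$ on $\mathcal G_{m_0}$ with

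$$\sum_{(s,t)\in R}p(s)p(t)\max_{(a,b)\in U(s)\times U(t)}\Gamma\{g:g(a,b)\ne h(a,b)\}\le\epsilon/3 .$$

The maximum exceeds $1/3$ on a subset of $R$ of measure at most $\epsilon$. By Proposition 9(ii), a majority of $J=J(d,m_0)$ members of $\mathcal G_{m_0}$ agrees with $h$ on all of $U(s)\times U(t)$ for every other pair in $R$. This majority belongs to $\mathcal G_m$ with $m=Jm_0$.

In general, choose a finite subset $S$ of the support of $\mu$ with $\mu(S)^2\ge1-\epsilon/2$. Let $p$ be $\mu$ conditioned on $S$. Exhaust the sets $U(s)$ by increasing finite sets, and apply the finite case with $\epsilon/2$ at each stage. Along a subsequence, the exceptional subset of $S^2$ is constant and the predictors converge in $\mathcal G_m$. The limit has the required property.

Each of the $O(\epsilon^{-4})$ scales in Step 1 costs a bounded number of exponentials, as does the majority step. This gives the stated bound on $m$. ■

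### 6.2. Proof of Theorem 2(a)

**Proof** Take $m=m(d,\epsilon/3)$. Theorem 5 gives $\inf_{\mathcal G_m}\mathcal L\le\inf_{\mathcal H}\mathcal L+\epsilon/3$. Apply Lemma 10 to $\mathcal G_m$ on $\mathcal X^2$, with perturbation sets $U(x)\times U(x')$, the independent pairs $(x_{2i-1},x_{2i})$, and $\lambda=\epsilon/3$. The remainder term is at most $\epsilon/3$ once $n$ exceeds a bounded number of exponentials of $dm/\epsilon$. ■

### 6.3. Proof of Theorem 2(b)

Fix a large integer $r$ and put $M=2^{r^2}$. By Behrend (1946), there is a set $\Lambda\subseteq\{1,\dots,M\}$ with $|\Lambda|\ge2^{r^2-Cr}$ and no nontrivial three-term arithmetic progression.

Let $W=\Lambda^{2r+1}$, and set $w_0=w_{2r+2}=0$ for every $w\in W$. For $c\in\{0,1\}$, define

$$s_c(w)=(w_l+w_{l+1})_l,\qquad t_c(w)=(w_l+2w_{l+1})_l,$$

where $l$ ranges over the $r+1$ indices in $\{0,\dots,2r+1\}$ with $l\equiv c\pmod 2$. The map $w\mapsto(s_c(w),t_c(w))$ is injective.

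**Lemma 13** *Suppose $s_c(v)=s_c(w)$ and $t_c(v')=t_c(w)$. Then either $v=v'=w$, or $v\ne v'$ and they first differ at an index congruent to $c$ modulo $2$.*

**Proof** Let $l\equiv c$ and suppose $v_l=v'_l$. Subtracting the two equations at index $l$ gives $v_{l+1}+w_{l+1}=2v'_{l+1}$. These three numbers must be equal, and then $v_l=w_l$. So the first difference cannot occur at $l+1$. If $v=v'$, the argument applies to every $l\equiv c$ and gives $v=w$. ■

**Proof** [Proof of Theorem 2(b)]

*Step 1: embedding in the plane.* Let $o_1(w)$ be the rank of $w$ in lexicographic order. Let $o_2(w)$ be its rank when the order at even indices is reversed. Two words are ordered alike by $o_1$ and $o_2$ exactly when they first differ at an odd index. For $j\in\{0,1,2\}$, put

$$a_w^j=\big(2o_1(w),\ 6o_2(w)+j\big),\qquad b_w^j=\big(2o_1(w)+1,\ 6o_2(w)+3+j\big).$$

For $Z\subseteq W$, let $f$ be the identity except that $f(2o_1(w))=2o_1(w)+1$ for $w\in Z$. Write $h_Z$ for the resulting member of $\mathcal H_{\rm con}$. For all $i,j$,

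$$h_Z(a_v^i,b_{v'}^j)=\begin{cases}\mathbb I[v,v'\text{ first differ at an odd index}],&v\ne v',\\ \mathbb I[v\notin Z],&v=v'.\end{cases} \tag{6.6}$$

Among the constructed points, $h_Z$ differs from $h_\emptyset$ only on the pairs $(a_w^i,b_w^j)$ with $w\in Z$.

*Step 2: perturbations and labels.* For each nonempty fiber $A$ of $s_c$, choose $v\in A$ and *mark* the point $x=a_v^{c+1}$. Define its core to be $\mathrm{co}(x)=\{a_w^0:w\in A\}$. Do the same for the fibers of $t_c$, using the points $b$.

Set $U(x)=\{x\}\cup\mathrm{co}(x)$ for marked points, and $U(x)=\mathrm{co}(x)=\{x\}$ for all others. Call the points $a_w^0,b_w^0$ *plain*. By injectivity of $(s_c,t_c)$ and the range of its coordinates, the number $N$ of marked points satisfies

$$4\sqrt{|W|}\le N\le4(3M)^{r+1}.$$

Let $\nu$ be the law of a uniform point in the core of a uniform marked point. Each plain point lies in the cores of exactly two marked points, so its $\nu$-mass is at most $2/N$. Let $\bar\mu$ be $\frac78\nu$ plus mass $u=1/(8N)$ at each marked point.

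Label the pairs in the support of $\bar\mu^2$ as follows.

- A pair of plain points receives its value under $h_\emptyset$.
- For $w\in W$ and $c\in\{0,1\}$, the *special pair* $E_c(w)$ consists of the marked points for the fibers of $s_c$ and $t_c$ containing $w$, in this order. It receives label $c$. These $2|W|$ pairs are distinct.
- Every other pair $(x,x')$ receives a label that differs from $h_\emptyset$ on at least half of $\mathrm{co}(x)\times\mathrm{co}(x')$.

By Lemma 13 and (6.6), $h_Z$ is robustly correct on $E_0(w)$ if $w\in Z$, and on $E_1(w)$ if $w\notin Z$.

*Step 3: the best accuracy under $\bar\mu$.* Let $g$ be any predictor and put $\Delta=\nu^2\{g\ne h_\emptyset\}$. The plain pairs contribute $\frac{49}{64}(1-\Delta)$ to its robust accuracy $1-\mathcal L(g)$. Both $E_0(w)$ and $E_1(w)$ can be perturbed to $(a_w^0,b_w^0)$, so the special pairs contribute at most $|W|u^2$.

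On any other pair, $g$ can be robustly correct only if it differs from $h_\emptyset$ on at least half of the product of the cores. Given which of $x,x'\sim\bar\mu$ are marked, a uniform element of this product has law $\nu^2$. So these pairs contribute at most $2\cdot\frac{15}{64}\Delta$. Hence every predictor has robust accuracy at most

$$A^*=\tfrac{49}{64}+|W|u^2 .$$

*Step 4: a random distribution.* Put $T=|\Lambda|^r$, so that $Tu\le1/32$. Draw $z_1,\dots,z_T$ independently from $\bar\mu$, and let $\mu$ be their empirical measure. Sampling from $\mu$ amounts to drawing uniform indices.

Except with probability $(2n+1)/T$, the two test indices are distinct and do not occur in training. On this event, the test pair has law $\bar\mu^2$ and is independent of the training sample. The expected robust accuracy of any learner is therefore at most $A^*+(2n+1)/T$.

Let $Z$ be the set of $w$ for which both points of $E_0(w)$ occur among the $z_i$. Condition on distinct test indices.

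- The predictor $h_Z$ is robustly correct whenever the test pair is some $E_0(w)$. This has probability $|W|u^2$.
- On $E_1(w)$, and on the plain pair $(a_w^0,b_w^0)$, it fails only if $w\in Z$. Given the test pair, this has probability at most $(Tu)^2\le1/1024$. These pairs have total mass at most $|W|(u^2+4/N^2)=257|W|u^2$.
- It is correct on all other plain pairs.

Removing the conditioning, $h_Z$ has expected robust accuracy at least $A^*+\gamma-1/T$, where

$$\gamma=\frac{|W|u^2}{2}\ge\frac{|\Lambda|^{2r+1}}{2048\,(3M)^{2r+2}}\ge2^{-C'r^2}.$$

Consequently, some realization of $\mu$ satisfies $\mathcal E_n(\mathcal A)\ge\gamma-(2n+2)/T$.

Take $r=\lceil(2\log_2n)^{1/3}\rceil$. Then $T\ge n^22^{-Cr^2}$, so $(2n+2)/T\le\gamma/2$ for large $n$. This is the required bound. Finally, shift the ranks $o_1$ so that different values of $r$ use disjoint intervals. A single $U$ and a single $y$ then serve for all $n$. ■

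### 6.4. Proofs of Theorems 7 and 8

**Proof** [Proof of Theorem 7] Let $\mathcal B$ be the learner of Lemma 10 for $\mathcal N$. On realizable problems, its expected robust risk from $j$ examples is at most $\varepsilon_j=4k\ln(j+1)/j$.

Split the sample into $x'_1,\dots,x'_q$ and $x_1,\dots,x_{n-q}$, where $q=\lfloor\sqrt n\rfloor$. For each $j$, let $c_j$ be the output of $\mathcal B$ on $(x_i,y(x_i,x'_j))_i$. For each $a\in\mathcal X$, let $r_a$ be its output on $(x'_j,c_j(a))_j$. Return $g(a,b)=r_a(b)$.

Let $\mathcal L(h)=0$ and let $(x,x')$ be a test pair. The functions $h(\cdot,x'_j)$ and $h(x,\cdot)$ belong to $\mathcal N$. They robustly realize the labels $y(\cdot,x'_j)$ and $y(x,\cdot)$, respectively. Thus, except with probability $q\varepsilon_{n-q}$, we have $c_j(a)=y(x,x'_j)$ for all $j$ and all $a\in U(x)$.

On this event, every $r_a$ with $a\in U(x)$ equals the output of $\mathcal B$ on $(x'_j,y(x,x'_j))_j$. That single predictor makes a robust mistake at $x'$ with probability at most $\varepsilon_q$. The expected risk is at most $q\varepsilon_{n-q}+\varepsilon_q=O(k\ln n/\sqrt n)$. ■

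**Proof** [Proof of Theorem 8] For each $k$, create distinct row points $\mathsf r(i,u)$ and column points $\mathsf c(j,v)$, where $i,j\le k$ and $u,v\in\{0,1,*\}^k$. A perturbation replaces at most one entry of the vector by $*$. For points with the same $k$, define

$$h_0(\mathsf r(i,u),\mathsf c(j,v))=\mathbb I[u_j=1\text{ or }v_i=1].$$

Let $h_0=0$ on all other pairs, and take $y=h_0$.

For $Y\in\{0,1\}^{k\times k}$, let $\mu_Y$ be uniform on the $2k$ points $\mathsf r(i,Y_{i\cdot})$ and $\mathsf c(j,Y_{\cdot j})$. Let $a_{ij}$ and $b_{ij}$ be these two points with the entry $Y_{ij}$ erased. Define $h_Y=h_0$, except that $h_Y(a_{ij},b_{ij})=Y_{ij}$ for all $i,j$.

Each point belongs to at most one such exceptional pair. So each section of $h_Y$ differs from the corresponding section of $h_0$ in at most one place, and the class of all $h_Y$ has section dimension at most $1$.

Moreover, $h_Y$ has zero robust risk under $\mu_Y$. After a perturbation of row $i$ and column $j$, either a copy of $Y_{ij}$ survives and determines the prediction, or the pair is $(a_{ij},b_{ij})$. On pairs of any other type, both label and prediction are $0$.

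Now take $k=2n$ and a uniformly random $Y$. With probability at least $\frac14(1-n/k)=\frac18$, the test pair consists of a row $i$ and a column $j$, neither of which was sampled. Then $Y_{ij}$ is independent of the training data together with $(a_{ij},b_{ij})$. The prediction at this perturbation is therefore wrong with probability $1/2$. Hence some $Y$ gives expected risk at least $1/16$. ■

## 7. Conclusion

Pairwise classes with VC neighborhoods are robustly learnable for arbitrary perturbation sets, and finite partitions explain why. Unlike in pointwise learning, ordinary learnability does not suffice, and agnostic learning can require superpolynomially more examples than realizable learning.

Three questions remain open. Our agnostic bounds range from $\exp(\Omega(\ln^{3/2}(1/\epsilon)))$ to a tower, and we have not determined the true order. We do not know whether the lower bound holds for norm balls in a fixed dimension. We also do not characterize the individual classes of infinite neighborhood dimension that are robustly learnable.

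## References

N. Alon, E. Fischer, M. Krivelevich, and M. Szegedy. Efficient testing of large graphs. *Combinatorica*, 20:451–476, 2000.

N. Alon, E. Fischer, and I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM Journal on Computing*, 37:959–976, 2007.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33:233–282, 1983.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32:331–332, 1946.

A. Bellet and A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 151:259–267, 2015.

L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

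M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

K. Kawaguchi, Z. Deng, K. Luh, and J. Huang. Robustness implies generalization via data-dependent generalization bounds. In *ICML*, 2022.

R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. In *NeurIPS*, 2019.

L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*, Springer, 2010.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. In *COLT*, 2019.

S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 63(3), 2016.

I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloquia Mathematica Societatis János Bolyai*, 18:939–945, 1978.

M. Studený. Multiinformation and the problem of characterization of conditional independence relations. *Problems of Control and Information Theory*, 18:3–16, 1989.

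D. Wu, R. Wu, and Y. Lei. Data-dependent algorithmic robustness analysis of pairwise learning. In *ACML*, 2025.

H. Xu and S. Mannor. Robustness and generalization. *Machine Learning*, 86:391–423, 2012.
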